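# Large and moderate deviations of the empirical bootstrap measure: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short self-contained proof of the large and moderate deviation asymptotics, in the τ-topology, for the joint law of the empirical measure and the empirical bootstrap measure. The sample sizes are asymptotically proportional, and the sampling laws converge setwise. One likelihood ratio yields both bounds and the Hellinger form of the exponent. Theorems 2.1 and 3.1 of Ermakov (1996), on fixed sets, follow in full. His Theorem 3.2, on varying sets, is false as printed. We give counterexamples and prove its conclusion under two corrected hypotheses: the sets are approximated in the τ-topology, and the regularity condition is centred at the sampling law.

## 1. Introduction

Write $\Lambda$ for the set of probability measures on an arbitrary measurable space $S$. Draw $X_1,\dots,X_n$ independently from $P_n\in\Lambda$, with empirical measure $\hat P_n$. Then draw $X_1^*,\dots,X_k^*$ independently from $\hat P_n$, with empirical measure $P_k^*$. We study the deviations of the pair $M_n=(\hat P_n,P_k^*)$ under the joint law $\mathbf P$ of the two samples.

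Ermakov (1996), cited below as E96, stated the logarithmic asymptotics of these deviations. His main result, Theorem 3.2, expresses the probability that $M_n$ falls in a varying set through the Hellinger distance from that set to $P_n$. The argument uses finite partitions, Stirling's formula and a count of lattice points, and is written out for the upper bound only.

That theorem cannot be proved as printed: under its hypotheses the probability may be identically $0$ or identically $1$ (Example 3.1). We prove two-sided bounds for *arbitrary* sequences of sets (Theorem 3.1). They give the fixed-set theorem of E96 with no extra hypothesis, and a corrected form of its Theorems 3.2 and 3.3 (Theorem 3.2 below). The same argument gives its large deviation theorem. We do not treat the parametric bootstrap.

Large deviations of the bootstrap in the weak topology were studied by Chaganty (1997) and by Trashorras and Wintenberger (2011). Moderate deviations of $\hat P_n$ go back to Borovkov and Mogulskii (1980). Two later papers are closest to ours. Ermakov (2012) treats fixed sets in finer topologies, with unbounded test functions, which we do not consider. That paper uses compact level sets, a reduction to finite dimension and Cramér-type estimates. Theorem 2.7 of Del Moral, Hu and Wu (2012), on particle systems, covers fixed sets when $S$ is Polish, $P_n=P_0$ and $k=n$. Its proof goes through Laplace asymptotics, the Gärtner–Ellis theorem and a projective limit.

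Our proof needs none of these steps and quotes no large deviation theorem. It uses Markov's and Chebyshev's inequalities, Tychonoff's theorem and basic facts about $L_2$. The saving comes from applying compactness directly to the exact log-likelihood ratio. The random bootstrap variance then needs no exponential estimate, and the Hellinger distance is controlled by the same finitely many functions as the probability.

The ingredients are classical. Exponential tilting is due to Cramér, and its combination with finite coverings is standard (Dembo and Zeitouni (1998), Sections 2.3 and 4.5). For related proofs of Sanov's theorem, see Sievers (1976) and de Acosta (1994). Recovering countable additivity from an entropy bound appears in Groeneboom, Oosterhoff and Ruymgaart (1979) and Csiszár (2006). Our likelihood ratio is a two-step case of the exponential martingale used by Del Moral, Hu and Wu. Our treatment of the Hellinger distance is a Γ-convergence argument; compare Mariani (2018).

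We use the following notation. $B$ is the space of bounded measurable functions, $Qf=\int f\,dQ$, and $V_Q(f)=Qf^2-(Qf)^2$. Indicators are denoted by $\chi$. $\Lambda_0$ is the space of finite signed measures of mass zero, and $\|G\|=\sup_{|f|\le1}|Gf|$. The spaces $\Lambda$ and $\Lambda_0$ carry the τ-topology, generated by the maps $G\mapsto Gf$, $f\in B$. Their squares carry the product topology. We write $\bar Q=(Q_1,Q_2)$ and $\bar G=(G_1,G_2)$, while $\bar P_n=(P_n,P_n)$ and $\bar H=(H,H)$. The value of a functional on a set is its infimum there, with $\inf\emptyset=\infty$. For nonmeasurable events, all assertions hold for both inner and outer probability.

**Throughout, $P_n\to P_0$ in the τ-topology and $k/n\to\nu\in(0,\infty)$.** The index $n$ may run through any infinite set of positive integers.

## 2. Large deviation probabilities

Put $K(Q,P)=Q\log(dQ/dP)$ if $Q\ll P$, and $K(Q,P)=\infty$ otherwise. Let
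$$K_\nu(\bar Q)=K(Q_1,P_0)+\nu K(Q_2,Q_1).$$

**Theorem 2.1.** *For every $\bar\Omega\subset\Lambda^2$, all limit points of $-n^{-1}\log\mathbf P(M_n\in\bar\Omega)$ lie in $[K_\nu(\operatorname{cl}\bar\Omega),\,K_\nu(\operatorname{int}\bar\Omega)]$.*

Theorem 2.1 of E96 is the case where $P_n=P_0$, $k=n$ and the endpoints coincide.

## 3. Moderate deviation probabilities

In this section $b_n>0$, $b_n\to0$ and $nb_n^2\to\infty$. The Hellinger distance is given by $\rho^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2$, and it satisfies $\|Q-P\|\le2\rho(Q,P)$. Put
$$\rho_\nu^2(\bar Q,P)=\rho^2(Q_1,P)+\nu\rho^2(Q_2,Q_1).$$
For $\bar G\in\Lambda_0^2$ put
$$I(\bar G)=\tfrac12P_0g_1^2+\tfrac\nu2P_0g_2^2\quad\text{if }G_1=g_1P_0,\quad G_2-G_1=g_2P_0,$$
and $I(\bar G)=\infty$ if these densities do not exist. In the notation of E96, $I=\frac12\rho_{0\nu}^2$ and $\rho_1=\rho_b$.

With any sets $\bar\Omega_n\subset\Lambda^2$ we associate two subsets of $\Lambda_0^2$:

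- $\bar G\in\Omega^+$ if, for every neighbourhood $U$ of $\bar G$, the set $\bar P_n+b_nU$ meets $\bar\Omega_n$ for infinitely many $n$;
- $\bar G\in\Omega^-$ if, for some neighbourhood $U$ of $\bar G$, we have $(\bar P_n+b_nU)\cap\Lambda^2\subset\bar\Omega_n$ for all large $n$.

The set $\Omega^-$ is open.

**Theorem 3.1.** *For arbitrary sets $\bar\Omega_n\subset\Lambda^2$, all limit points of both sequences*
$$u_n=-\frac{\log\mathbf P(M_n\in\bar\Omega_n)}{nb_n^2},\qquad v_n=\frac{2\rho_\nu^2(\bar\Omega_n,P_n)}{b_n^2}\tag{3.1}$$
*lie in $[I(\Omega^+),\,I(\Omega^-)]$.*

For a fixed set $\bar\Omega_0\subset\Lambda_0^2$, write $\bar\Omega_n^0=(\bar P_0+b_n\bar\Omega_0)\cap\Lambda^2$. If $P_n=P_0$ and $\bar\Omega_n=\bar\Omega_n^0$, then $\Omega^+\subset\operatorname{cl}\bar\Omega_0$ and $\Omega^-\supset\operatorname{int}\bar\Omega_0$. Hence $u_n\to I(\bar\Omega_0)$ whenever
$$I(\operatorname{int}\bar\Omega_0)=I(\operatorname{cl}\bar\Omega_0).\tag{3.2}$$
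For $k=n$ this is Theorem 3.1 of E96.

For varying laws and sets, E96 makes the following two assumptions. It does not define the distance between two general pairs. We use $d^2(\bar Q,\bar R)=\rho^2(Q_1,R_1)+\rho^2(Q_2,R_2)$ on $\Lambda^2$.

**A1.** There are $H_n=h_nP_0\in\Lambda_0$ such that $P_0+b_nH_n\in\Lambda$, $\rho(P_n,P_0+b_nH_n)=o(b_n)$, and $P_0[h_n^2\chi(|h_n|>C_n)]\to0$ whenever $C_n\to\infty$.

**A2.** The set $\bar\Omega_0$ is open. For some function $\omega$ with $\omega(0)=0$ and $\omega(x)=o(x)$ as $x\to0$, each point $\bar Q$ of either of the sets $\bar\Omega_n$, $\bar\Omega_n^0$ lies within distance $\omega(d(\bar Q,\bar P_0))$ of the other set.

Under A1, $P_0h_n^2\le C_n^2+o(1)$ however slowly $C_n\to\infty$. Hence $P_0h_n^2=O(1)$.

Theorem 3.2 of E96 takes $k=n$ and $b_n=\rho_1(\bar\Omega_n,P_n)$, and asserts (3.3) below under A1, A2 and (3.2). Examples 3.1 and 3.2 show that both A2 and (3.2) need correction. We replace them by the following conditions, in which $\bar\Omega_0$ need not be open.

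**A2′.** (i) Each $\bar G\in\operatorname{int}\bar\Omega_0$ has a neighbourhood $U$ with $(\bar P_0+b_nU)\cap\Lambda^2\subset\bar\Omega_n$ for all large $n$.

(ii) Each $\bar G\notin\operatorname{cl}\bar\Omega_0$ has a neighbourhood $U$ with $(\bar P_0+b_nU)\cap\bar\Omega_n=\emptyset$ for all large $n$.

**A3.** $I(\operatorname{int}\bar\Omega_0-\bar H)=I(\operatorname{cl}\bar\Omega_0-\bar H)$ for every limit $H$ of a subsequence of $H_n$.

If $P_n=P_0$, then $H_n\to0$ and A3 is just (3.2).

**Theorem 3.2.** *Assume* A1, A2′ *and* A3. *Along any subsequence on which $H_n\to H$, both $u_n$ and $v_n$ tend to $I(\bar\Omega_0-\bar H)$. If $\rho_\nu(\bar\Omega_n,P_n)/b_n$ is bounded away from $0$ and $\infty$, in particular if $b_n=\rho_1(\bar\Omega_n,P_n)$, then*
$$\lim_{n\to\infty}\frac{\log\mathbf P(M_n\in\bar\Omega_n)}{2n\rho_\nu^2(\bar\Omega_n,P_n)}=-1.\tag{3.3}$$

**Remark 3.1.** A2′ holds for $\bar\Omega_n=\bar\Omega_n^0$. It also follows from a uniform Hellinger approximation: every point of $\bar\Omega_n$ is within a uniform distance $o(b_n)$ of $\bar\Omega_n^0$, and likewise for their complements in $\Lambda^2$. Indeed, $\|Q-P\|\le2\rho(Q,P)$, and any neighbourhood of $\bar G$ contains a smaller neighbourhood together with its $\delta$-enlargement in total variation, for some $\delta>0$.

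**Remark 3.2.** One may instead keep A2 and change the event. Assume A1, A2, A3 and $b_n=\rho_1(\bar\Omega_n,P_n)$. Since $\rho(P_n,P_0)=O(b_n)$, near-minimizers of $\rho_\nu(\cdot,P_n)$ on $\bar\Omega_n$ lie within $O(b_n)$ of $\bar P_0$. By A2 they lie within $o(b_n)$ of $\bar\Omega_n^0$. The same reasoning then applies with the sets exchanged, so the triangle inequality gives $\rho_\nu(\bar\Omega_n^0,P_n)=\rho_\nu(\bar\Omega_n,P_n)+o(b_n)$. Thus (3.3) holds with $\bar\Omega_n^0$ in the numerator and the denominator unchanged.

**Example 3.1. The printed hypotheses imply neither bound.** Let $P_n=P_0$ be Lebesgue measure on $[0,1]$, let $k=n$, and put $A=[0,\frac12]$. For large $n$ put $t_n=n^{-1/4}$ and
$$b_n^2=2-\sqrt{1+2t_n}-\sqrt{1-2t_n}=t_n^2+\tfrac54t_n^4+O(t_n^6),$$
$$\bar\Omega_0=\{\bar G:G_1(A)>1\},\qquad D_n=\{\bar Q:Q_1(A)>\tfrac12+t_n\}.$$
By the Cauchy–Schwarz inequality, the relevant infima are approached by densities constant on $A$ and on $A^c$. So $\rho_1(D_n,P_0)=b_n$, and both sides of (3.2) equal $2$. A1 holds with $H_n=0$.

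Since $0<b_n-t_n=O(b_n^3)$, we have $\bar\Omega_n^0\subset D_n$. Conversely, any $\bar Q\in D_n$ is brought into $\bar\Omega_n^0$ by multiplying $Q_1$ on $A$ and on $A^c$ by constants $1+O(b_n^3)$. This moves it by $O(b_n^3)$, whereas $d(\bar Q,\bar P_0)\ge b_n$. Hence $D_n$ satisfies A2 with $\omega(x)=2x^2$.

Let $E$ be the set of pairs whose first component has finite support. The set $D_n\setminus E$ is $d$-dense in $D_n$, as one sees by mixing $Q_1$ with a little of $P_0$. On $E$ we have $\rho(Q_1,P_0)=\sqrt2$, and $\omega(\sqrt2)=4$ exceeds the diameter of $\Lambda^2$. Therefore $D_n\setminus E$ and $D_n\cup E$ both satisfy all the printed hypotheses, with the same $b_n$. But $M_n\in E$ always, so
$$\mathbf P(M_n\in D_n\setminus E)=0,\qquad\mathbf P(M_n\in D_n\cup E)=1.$$
The ratio in (3.3) is $-\infty$ in the first case and $0$ in the second.

**Example 3.2. Condition (3.2) cannot replace A3.** Keep $P_0$, $A$ and $k=n$. Let $H=3(\chi_A-\chi_{A^c})P_0$ and $P_n=P_0+b_nH$. The open set $\bar\Omega_0=\{\|G_1-H\|>2\}$ contains $0$, so (3.2) holds. Take
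$$\bar\Omega_n=\bar\Omega_n^0=\{\|Q_1-P_n\|>2b_n\}.$$
Then A1, A2 and A2′ hold, and $\rho_1(\bar\Omega_n,P_n)\ge b_n$. Taking $Q_2=Q_1$ and $dQ_1/dP_n=1\pm2t$ on two sets of $P_n$-measure $\frac12$, with $t\downarrow b_n$, shows that $\rho_1(\bar\Omega_n,P_n)\sim b_n$. Yet $\|\hat P_n-P_n\|=2$, so the probability in (3.3) equals $1$ for large $n$.

**Example 3.3. Differentiable functionals.** The corrected theorem covers the principal application in E96. Assume A1 and condition B of that paper:
$$|T(Q)-T(P_0)-(Q-P_0)\psi|\le\omega(N(Q-P_0)).$$
Here $\psi\in B$, $N$ is a τ-continuous seminorm on $\Lambda_0$, and $\omega(x)=o(x)$ is increasing. Suppose $V_{P_0}(\psi)>0$.

Every $\bar G$ has a neighbourhood on which $N(G_1)$ and $N(G_2)$ are bounded, and there the remainders at $\bar P_0+b_n\bar G$ are uniformly $o(b_n)$. So the sets $\{T(Q_2)-T(Q_1)>b_n\}$ satisfy A2′ with $\bar\Omega_0=\{(G_2-G_1)\psi>1\}$. This half-space is invariant under the shifts $\bar H$, and $I$ equals $\nu/(2V_{P_0}(\psi))$ both on it and on its closure. Hence
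$$(nb_n^2)^{-1}\log\mathbf P\big(T(P_k^*)-T(\hat P_n)>b_n\big)\to-\frac{\nu}{2V_{P_0}(\psi)}.$$

## 4. Proofs of Theorems 3.1, 3.2 and 2.1

Let $b_n$ be as in Section 3 or, for Theorem 2.1, identically $1$. Define $u_n$ by (3.1) in both cases. For $f\in B$ and $\bar f=(f_1,f_2)\in B^2$ put
$$dP^f=\frac{e^f\,dP}{Pe^f},\qquad\ell(Q,P;f)=Qf-\log Pe^f,$$
$$L_n^{\bar f}(\bar Q)=b_n^{-2}\Big[\ell(Q_1,P_n;b_nf_1)+\frac kn\,\ell(Q_2,Q_1;b_nf_2)\Big].$$
Let $\mathbf P^{\bar f}$ be the law under which the $X_i$ are drawn from $P_n^{b_nf_1}$ and the $X_j^*$ are then drawn from $\hat P_n^{b_nf_2}$. Multiplying the densities gives
$$d\mathbf P^{\bar f}/d\mathbf P=\exp\{nb_n^2L_n^{\bar f}(M_n)\}.\tag{4.1}$$
For every $g\in B$ we have
$$b_n^{-1}(\hat P_n-P_n^{b_nf_1})g\to0,\qquad b_n^{-1}(P_k^*-\hat P_n^{b_nf_2})g\to0\tag{4.2}$$
in $\mathbf P^{\bar f}$-probability, because both variables have second moment $O(1/(nb_n^2))$. For the second variable, condition on the $X_i$.

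**Lemma 4.1.** *Let $\bar\Omega_n\subset\Lambda^2$ and $r\in\mathbb R$.*

(a) *Suppose that, for some $\bar f$, under $\mathbf P^{\bar f}$ we have $L_n^{\bar f}(M_n)\to r$ in probability and $M_n\in\bar\Omega_n$ with inner probability tending to $1$. Then $\limsup u_n\le r$.*

(b) *Suppose that, for some finite $F\subset B^2$,*
$$\max_{\bar f\in F}L_n^{\bar f}>r\quad\text{on }\bar\Omega_n\text{ for all large }n.\tag{4.3}$$
*Then $\liminf u_n\ge r$.*

(c) *If no such $F$ exists, there is a net of pairs $(n,\bar Q)$, with $\bar Q\in\bar\Omega_n$ and $n\to\infty$, along which*
$$\limsup L_n^{\bar f}(\bar Q)\le r\quad\text{for all }\bar f\in B^2,\tag{4.4}$$
*and along which the following limits exist in $[-\infty,\infty]$ for all $f\in B$:*
$$\lambda_1(f)=\lim b_n^{-1}(Q_1-P_n)f,\qquad\lambda_2(f)=\lim b_n^{-1}(Q_2-Q_1)f.$$

*Proof.* (a) Fix $\varepsilon>0$. For large $n$ there is a measurable event of $\mathbf P^{\bar f}$-probability at least $\frac12$ on which $M_n\in\bar\Omega_n$ and $L_n^{\bar f}(M_n)\le r+\varepsilon$. By (4.1), its $\mathbf P$-probability is at least $\frac12e^{-(r+\varepsilon)nb_n^2}$.

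(b) By (4.1) and Markov's inequality, $\mathbf P(\max_{\bar f\in F}L_n^{\bar f}(M_n)>r)\le|F|e^{-rnb_n^2}$.

(c) For each finite $F$ and each integer $m$, choose $n\ge m$ and $\bar Q\in\bar\Omega_n$ with $\max_{\bar f\in F}L_n^{\bar f}(\bar Q)\le r$. As $F$ and $m$ increase, these choices form a net satisfying (4.4). By Tychonoff's theorem for products of $[-\infty,\infty]$, all the limits exist along a subnet. ∎

**Proof of Theorem 3.1.** Fix $f\in B$. As $b\to0$, Taylor's formula gives, uniformly in $P,Q\in\Lambda$ and on $S$,
$$dP^{bf}/dP=1+b(f-Pf)+O(b^2),\tag{4.5}$$
$$\ell(Q,P;bf)=b(Q-P)f-\tfrac12b^2V_P(f)+O(b^3).\tag{4.6}$$
With the same uniformity,
$$2\rho^2(P^{bf},P)=\tfrac12b^2V_P(f)+O(b^3),\qquad2\rho^2(Q,P)\ge\ell(Q,P;bf)-O(b^3).\tag{4.7}$$
The first relation follows from (4.5). For the second, let $q,p$ be densities of $Q,P$ and put $h=b(f-Pf)$. Integrating $4\sqrt{qp}\le(2-h)q+4p/(2-h)$ and using $Ph=0$ gives $2\rho^2(Q,P)\ge Qh-\frac12Ph^2-O(b^3)$. Now use (4.6).

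Also by (4.6), uniformly in $\bar Q$,
$$L_n^{\bar f}(\bar Q)=\frac{(Q_1-P_n)f_1}{b_n}-\frac{V_{P_n}(f_1)}2+\frac kn\left[\frac{(Q_2-Q_1)f_2}{b_n}-\frac{V_{Q_1}(f_2)}2\right]+O(b_n).\tag{4.8}$$

*Bounds from below for $u_n$ and $v_n$.* Let $r<I(\Omega^+)$. We claim that (4.3) holds for some finite $F$. Otherwise take the net of Lemma 4.1(c).

With $\bar f=(\pm f,0)$, relations (4.4) and (4.8) give $|\lambda_1(f)|\le r+\frac12P_0f^2$. In particular $Q_1\to P_0$. The choice $\bar f=(0,\pm f)$ now gives $|\lambda_2(f)|\le r/\nu+\frac12P_0f^2$.

Thus each $\lambda_i$ is finite, linear and bounded on $\{P_0f^2\le1\}$. By the Riesz representation theorem, $\lambda_i(f)=P_0(g_if)$ with $g_i\in L_2(P_0)$, and $P_0g_i=\lambda_i(1)=0$. So (4.4) reads
$$P_0(g_1f_1)-\tfrac12V_{P_0}(f_1)+\nu\big[P_0(g_2f_2)-\tfrac12V_{P_0}(f_2)\big]\le r.$$
Letting $f_i\to g_i$ in $L_2(P_0)$, we get $I(\bar G)\le r$ for $\bar G=(g_1P_0,(g_1+g_2)P_0)$. But $b_n^{-1}(\bar Q-\bar P_n)\to\bar G$ along the net, so $\bar G\in\Omega^+$. This contradiction proves the claim.

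Lemma 4.1(b) now gives $\liminf u_n\ge r$. Since $F$ is finite, (4.3) and (4.7) also give $2b_n^{-2}\rho_{k/n}^2(\bar Q,P_n)\ge r-O(b_n)$ uniformly on $\bar\Omega_n$. As $k/n\to\nu$, it follows that $\liminf v_n\ge r$.

*Bounds from above for $u_n$ and $v_n$.* Let $\bar G\in\Omega^-$ with $I(\bar G)<\infty$. Write $G_1=f_1P_0$ and $G_2-G_1=f_2P_0$. The set $\Omega^-$ is open, and bounded centred functions are dense among the centred functions in $L_2(P_0)$. So it suffices to treat $f_1,f_2\in B$.

By (4.5), for $g\in B$ and uniformly in $P$,
$$b_n^{-1}(P^{b_nf_i}-P)g=P(f_ig)-Pf_i\,Pg+O(b_n).\tag{4.9}$$
Take $P=P_n$ in (4.9) and use (4.2). In $\mathbf P^{\bar f}$-probability we get $b_n^{-1}(\hat P_n-P_n)g\to G_1g$, and hence $\hat P_ng\to P_0g$, for every $g\in B$. Taking $P=\hat P_n$ then gives $b_n^{-1}(P_k^*-\hat P_n)g\to(G_2-G_1)g$.

A basic neighbourhood of $\bar G$ involves only finitely many $g$. Hence $M_n\in\bar\Omega_n$ with inner $\mathbf P^{\bar f}$-probability tending to $1$. By (4.8), $L_n^{\bar f}(M_n)\to I(\bar G)$ in $\mathbf P^{\bar f}$-probability. Lemma 4.1(a) gives $\limsup u_n\le I(\bar G)$.

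Finally, put $Q_{1n}=P_n^{b_nf_1}$ and $Q_{2n}=Q_{1n}^{b_nf_2}$. By (4.9), $b_n^{-1}(\bar Q_n-\bar P_n)\to\bar G$, so $\bar Q_n\in\bar\Omega_n$ for large $n$. The first relation in (4.7) gives $\limsup v_n\le I(\bar G)$. ∎

**Proof of Theorem 3.2.** Work along a subsequence on which $H_n\to H$. By A1, $\|b_n^{-1}(P_n-P_0)-H_n\|\to0$, so $b_n^{-1}(P_n-P_0)\to H$.

By continuity of addition, for each neighbourhood $U$ of a point $\bar G$ there is a neighbourhood $W$ of $\bar G-\bar H$ with $\bar P_n+b_nW\subset\bar P_0+b_nU$ for all large $n$. Therefore A2′ gives
$$\operatorname{int}\bar\Omega_0-\bar H\subset\Omega^-,\qquad\Omega^+\subset\operatorname{cl}\bar\Omega_0-\bar H.$$
The first assertion follows from Theorem 3.1 and A3.

Since $P_0h_n^2=O(1)$, every subsequence has a further subsequence on which $h_n$ converges weakly in $L_2(P_0)$. On it $H_n$ converges in the τ-topology, so $u_n$ and $v_n$ have a common limit. Under the additional hypothesis this limit lies in $(0,\infty)$. Hence $u_n/v_n\to1$ along the whole sequence, which is (3.3). ∎

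**Proof of Theorem 2.1.** Now $b_n=1$ and $\bar\Omega_n=\bar\Omega$. We use the usual truncation behind the Donsker–Varadhan variational formula. Let $Q=qP$ be a probability measure, and let $\phi_m$ be $\log q$ truncated to $[-m,m]$. As $m\to\infty$,
$$P^{\phi_m}\to Q,\qquad\ell(Q,P;\phi_m)\to K(Q,P),\qquad K(P^{\phi_m},P)\to K(Q,P),\tag{4.10}$$
where for the last limit we assume $K(Q,P)<\infty$. Indeed, $e^{\phi_m}\to q$ and $e^{\phi_m}\le1+q$, which gives the first limit and $Pe^{\phi_m}\to1$. The second follows by monotone convergence for the positive and negative parts of $\phi_m$. The third follows from the bound $|\phi_m|e^{\phi_m}\le1+|q\log q|$.

*Bound from below for $u_n$.* Let $r<K_\nu(\operatorname{cl}\bar\Omega)$, and suppose that the net of Lemma 4.1(c) exists. The limits $\mu_i(f)=\lim Q_if$ are positive linear functionals with $\mu_i(1)=1$. By (4.4),
$$\mu_1(f_1)-\log P_0e^{f_1}+\nu\big[\mu_2(f_2)-\log\mu_1(e^{f_2})\big]\le r.\tag{4.11}$$
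The choice $\bar f=(t\chi_A,0)$ gives $t\mu_1(\chi_A)\le r+\log(1+e^tP_0(A))$ for every $t>0$. So $\mu_1(\chi_A)\to0$ as $P_0(A)\to0$. Thus $\mu_1$ is integration against a countably additive probability measure, and $\mu_1\ll P_0$. The choice $\bar f=(0,t\chi_A)$ shows in the same way that $\mu_2\in\Lambda$ and $\mu_2\ll\mu_1$.

By (4.10) and (4.11), $K_\nu(\mu_1,\mu_2)\le r$. This is impossible, because $(\mu_1,\mu_2)\in\operatorname{cl}\bar\Omega$. Hence (4.3) holds, and $\liminf u_n\ge r$.

*Bound from above for $u_n$.* Let $\bar Q\in\operatorname{int}\bar\Omega$ with $K_\nu(\bar Q)<\infty$. By (4.10) it suffices to treat $Q_2=Q_1^{f_2}$ with $f_2\in B$. The maps $R\mapsto R^{f_2}$ and $R\mapsto K(R^{f_2},R)=\ell(R^{f_2},R;f_2)$ are τ-continuous. So, by (4.10) again, we may also assume $Q_1=P_0^{f_1}$ with $f_1\in B$.

By (4.2), $\hat P_ng\to Q_1g$ and $P_k^*g\to Q_2g$ in $\mathbf P^{\bar f}$-probability for every $g\in B$. Hence, under $\mathbf P^{\bar f}$, we have $M_n\in\bar\Omega$ with inner probability tending to $1$, and
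$$L_n^{\bar f}(M_n)\to\ell(Q_1,P_0;f_1)+\nu\,\ell(Q_2,Q_1;f_2)=K_\nu(\bar Q)$$
in probability. Lemma 4.1(a) gives $\limsup u_n\le K_\nu(\bar Q)$. ∎
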